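# Distributed Machine Learning Without Stalling Requires Quasi-Arithmetic Aggregation and Mirror Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed machine learning (DML) over time-varying networks, devices alternate between training locally and aggregating their neighbors' models. Du et al. replaced the usual linear average by a weighted power mean (WPM) and paired it with mirror descent. We determine which other pairs of an aggregation function and a local step are possible. We consider continuous mechanisms whose only state is the model, in any dimension and with no differentiability assumption, and prove a dichotomy. Either the mechanism stalls forever on linear losses whose sum has non-zero slope, or a single change of coordinates turns its aggregation into linear averaging and its step into subtraction of the gradient. It follows that a mechanism has a vanishing regret floor, uniform in the comparator, if and only if it is distributed mirror descent with a uniformly convex potential. Among coordinate-wise, scale-invariant aggregation functions, only the WPM avoids stalling. No local step can repair the median, and no aggregation function can repair local Adam.

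**Index Terms.** Distributed machine learning, non-linear aggregation, time-varying networks, quasi-arithmetic mean, mirror descent.

## I. Introduction

Vehicles, drones and phones can learn a common model without pooling their data. Each device improves its model on its own data and merges it with the models of whichever devices are in range. The designer therefore has two choices: the local step and the aggregation function.

The classical choices are a gradient step and a linear average [2]. Du et al. [1] proposed a weighted power mean together with a mirror descent step. Their bound on the average regret has a part that decays with time and a floor of order $\eta^{1/p}$, where $\eta$ is the learning rate and $p$ is the exponent. As in [2], the floor does not depend on where the optimum lies. They also assert, without proof, that their mean needs the mirror step.

This raises the question of how large the design space is. Medians, trimmed means, M-estimators and Riemannian barycenters are all plausible aggregation functions. Each is biased when used with an ordinary gradient step. But so is the power mean, and its bias is cancelled exactly by the right non-linear step. Does every reasonable mean have such a partner?

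We answer this with a weak test. Give the devices fixed linear losses whose sum is not constant, and ask only that the models do not cycle forever. This test alone determines the form of both halves of the mechanism.

The **main contributions** are the following.

- We classify the mechanisms that never stall (Theorem 1). They are exactly those that aggregate by $\phi^{-1}(\sum_j\alpha_j\phi(w_j))$ and step by $\phi^{-1}(\phi(w)-g)$ for one monotone homeomorphism $\phi$ of $\mathbb R^n$. It suffices to test arbitrarily small gradients.
- We prove a converse to the regret guarantee of [1]. A vanishing floor holds exactly when $\phi$ is the gradient of a uniformly convex function. We also determine the order of the floor in $\eta$ (Theorem 2).
- We show that coordinate-wise operation and scale invariance leave only the WPM, and for $p\ne1$ only its mirror step (Theorem 3).

Section II reviews earlier work and Section III defines the mechanisms. Section IV proves the theorems, Section V applies them, and Section VI concludes. The Appendix contains auxiliary proofs and an extension to more general gossip rules.

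## II. Related Work

**DML with Non-Linear Aggregation.** Averaging in a dual space underlies distributed dual averaging [3], the WPM [1], and its extension to general mirror maps [4]. Consensus protocols that conserve $\sum_i\phi(w_i)$ appear in [5]. Kao and Subramanian [6] combine transformed means with distributed gradient methods. These works give sufficient conditions, and the sufficiency half of our Theorem 2 is the standard argument of [1], [3]. Optimal Euclidean rates with linear gossip and auxiliary variables are given in [7].

**Impossibility Results.** Olshevsky and Tsitsiklis [8] bound the speed of differentiable rules that are assumed to compute the arithmetic average. Chen et al. [9] show that a decentralized form of Adam can fail under linear averaging. Srebro et al. [10] show that some mirror descent method is nearly optimal for a broad class of online problems, which does not restrict the form of other methods. We know of no earlier necessity result in which both the aggregation function and the step are unknown.

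**Characterizations of Means.** Kolmogorov and Nagumo [11] derived quasi-arithmetic means from an associativity axiom. Aczél [12] used bisymmetry, and Sigmon [13] treated means on more general spaces. We assume no such algebraic law. Our relation (4) has the form of Daróczy's deviation means [14], and the passage from homogeneity to power means in Theorem 3 follows [15, Theorem 84]. Obtaining a convex potential from closed loops, as in Theorem 2, parallels the path-independence argument for market makers [16].

## III. Design

### A. Problem Formulation

There are $m$ devices with models $w_i\in\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. In round $t$ they communicate over an undirected graph $\mathcal G_t$ with degrees $N_i(t)$. We use the weights of [1]: $P(t)_{ij}=1/(1+\max\{N_i(t),N_j(t)\})$ on edges, zero on non-edges, and diagonal entries that make each row sum to one. The matrix $P(t)$ is doubly stochastic.

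Device $i$ has loss $f_{i,t}$ in round $t$. The global loss is $f_t=\frac1m\sum_i f_{i,t}$. Theorem 1 uses only losses that do not depend on $t$.

### B. Mechanism Overview

A *mechanism* is a pair $(\mathcal A,S)$, used for all network sizes. The *aggregation function* $\mathcal A$ assigns a point of $\mathbb R^n$ to every finitely supported probability measure $\sum_j\alpha_j\delta_{x_j}$ on $\mathbb R^n$ with rational weights. The *local step* is a map $S:\mathbb R^n\times\mathbb B\to\mathbb R^n$, where $\mathbb B=\{g:|g|<\gamma\}$ and $0<\gamma\le\infty$. We write $S_gw=S(w,g)$.

**Algorithm 1: Training with a general mechanism.**

1. Input: a common initial model $w_0$ and a learning rate $0<\eta<\gamma$.
2. In round $t$, device $i$ computes $d_i(t)\in\partial f_{i,t}(w_i(t))$.
3. It sends $x_i=S(w_i(t),\eta d_i(t))$ to its neighbors.
4. It sets $w_i(t+1)=\mathcal A\big(\sum_jP(t)_{ij}\delta_{x_j}\big)$.

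A *mirror mechanism* is one of the form

$$\mathcal A\Big(\sum_j\alpha_j\delta_{x_j}\Big)=Q\Big(\sum_j\alpha_j\phi(x_j)\Big),\qquad S(w,g)=Q(\phi(w)-g).\tag{1}$$

Here $\phi$ is a homeomorphism of $\mathbb R^n$ with inverse $Q$, and $\phi$ is monotone: $\langle\phi(x)-\phi(y),x-y\rangle\ge0$. The WPM mechanism has $\phi(w)=w^p$, where powers act coordinate-wise by $t\mapsto\operatorname{sgn}(t)|t|^p$.

## IV. Convergence Analysis

We work under three assumptions.

**Assumption 1.** For fixed weights, $\mathcal A(\sum_j\alpha_j\delta_{x_j})$ is continuous in the points $x_j$. Also $\mathcal A(\delta_x)=x$.

**Assumption 2.** $S$ is continuous and never moves uphill: $\langle g,S(w,g)-w\rangle\le0$.

Letting $g\to0$ from every direction shows that $S(w,0)=w$.

**Assumption 3.** The losses are convex and 1-Lipschitz. For some $B$, the union of any $B$ consecutive graphs is connected.

A mechanism *stalls* if Algorithm 1 has a periodic trajectory for some $m$, $\eta$, $w_0$, some periodic network, and some fixed linear losses whose gradients have non-zero sum. For linear losses we write $g_i=\eta d_i$. These can be any vectors in $\mathbb B$.

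The *floor* of a mechanism is

$$c_{m,B}(\eta)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\big[f_t(w_i(t))-f_t(u)\big].$$

The supremum is over networks, losses, subgradients, initial models, devices $i$ and comparators $u\in\mathbb R^n$. A mechanism has *no regret* if, for all $m$ and $B$, the floor is finite for every $\eta<\gamma$ and tends to zero with $\eta$.

**Claim 1 (Cost of Stalling).** If a mechanism stalls at rate $\eta$, the corresponding floor is infinite. Moreover, there are $s,\rho>0$ with the following property. For every $R>\rho$ there are fixed convex 2-Lipschitz losses, whose average has a minimizer of norm $R$, on which every model has excess loss at least $s(R-\rho)$ at all times.

**Claim 2 (Modulus).** Let $H$ be convex and differentiable, with gradient $Q$. Suppose $\langle\xi,Q(\theta+\eta\xi)-Q(\theta)\rangle\le2c$ for all $\theta$ and all unit vectors $\xi$. Then $|Q(\theta)-Q(\theta')|\le8c$ whenever $|\theta-\theta'|\le\eta$.

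Both claims are proved in the Appendix.

We use the following standard facts; see [17] for the first two.

- The Brouwer degree is unchanged by homotopies with no zeros on the boundary, and a map of non-zero degree has a zero.
- A continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is open (invariance of domain).
- A continuous map on a convex set that preserves midpoints is affine.

Put $M_k(x_1,\dots,x_k)=\mathcal A(\frac1k\sum_j\delta_{x_j})$ and $x\circ y=M_2(x,y)$. If a component of the graph is a clique of size $k$, all its devices compute $M_k$ of their models. In particular, aggregation does not change the model of an isolated device.

An *episode* is a finite sequence of graphs whose last graph is complete. Suppose all devices start at $z$ and have constant gradients $\mathbf g=(g_1,\dots,g_m)\in\mathbb B^m$. The episode then ends with a common model, which we call $C(z,\mathbf g)$. We say $\mathbf g$ is *balanced* if $\sum_ig_i=0$.

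The first lemma turns the absence of stalling into an exact identity.

**Lemma 1.** Suppose the mechanism does not stall. Then:

(a) $C(z,\mathbf g)=z$ for every episode, every $z$ and every balanced $\mathbf g$;

(b) $S(z,\cdot)$ is injective for every $z$.

*Proof.* If $C(z,\mathbf g)=z$, repeating the episode gives a periodic trajectory on an admissible network. Hence

$$C(z,\mathbf g)=z\quad\Longrightarrow\quad\sum_ig_i=0.\tag{2}$$

Fix a balanced $\mathbf g$ and $0<\varepsilon<\gamma-\max_i|g_i|$. For $s\in[0,1]$ and $|e|\le\varepsilon$, define

$$E_s(e)=C\big(z,(sg_1+e,\dots,sg_m+e)\big)-z.$$

By (2), $E_s$ can vanish only at $e=0$. So its degree on this ball does not depend on $s$.

At $s=0$ the devices stay in agreement, so $E_0(e)=S_e^Lz-z$, where $L$ is the length of the episode. Assumption 2 gives $\langle e,E_0(e)\rangle\le0$. The linear homotopy from $E_0$ to $e\mapsto-e$ therefore has no zero on the boundary, and the degree is $(-1)^n$. Thus $E_1$ has a zero, which must be $e=0$. This proves (a).

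For (b), let $S_gz=S_{g'}z$ and use the one-round episode on two devices. Then $C(z,(g',-g))=C(z,(g,-g))=z$, and (2) gives $g'=g$. ∎

Lemma 1 lets us invert the step. By (b) and invariance of domain, $(z,g)\mapsto(z,S_gz)$ is a homeomorphism onto an open set $\mathcal U\subset\mathbb R^{2n}$ containing the diagonal. On $\mathcal U$ we define the continuous map $\psi$ by

$$\psi_z(x)=g\iff S_gz=x.\tag{3}$$

Next consider $(z,\mathbf g)\mapsto(S_{g_1}z,\dots,S_{g_m}z)$ for balanced $\mathbf g$. Its domain is open in a space of dimension $mn$. It is injective, because $M_m$ recovers $z$ by (a), and then (b) recovers $\mathbf g$. Its image $\Omega_m$ is therefore open, and it contains every consensus state. By construction,

$$\mathbf x\in\Omega_m,\ \ M_m(\mathbf x)=z\quad\Longrightarrow\quad\sum_i\psi_z(x_i)=0,\tag{4}$$

and every term of the sum is defined.

Each $\psi_z$ is a coordinate system near $z$. The next lemma uses changes of topology to show that these systems differ only by translations.

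**Lemma 2.** Suppose (a) and (b) hold. Every $z_0$ has a neighborhood $V$ such that $V\times V\subset\mathcal U$ and

$$\psi_z(x)=\psi_{z_0}(x)-\psi_{z_0}(z)\qquad(x,z\in V).$$

*Proof.* *Step 1: one contact can move a device to any nearby point.* Let $W$ be a small open neighborhood of $(z_0,0)$ on which $(z,S_az)\in\Omega_2$. If $u=z\circ S_az$, then (4) gives $S_az=S(u,-\psi_u(z))$. So $z$ and $u$ determine $a$.

The map $(z,a)\mapsto(z,z\circ S_az)$ is thus injective on $W$, and hence open. Its image contains $V\times V$ for some neighborhood $V$ of $z_0$. For $x,y,z\in V$ we can therefore write

$$x=z\circ S_az,\qquad y=z\circ S_bz,\qquad (z,a),(z,b)\in W.$$

*Step 2: every $\psi_z$ linearizes the mean.* Start five devices at $z$ with gradients $(0,0,a,b,-a-b)$. Consider two episodes of three rounds:

- In round one, both have exactly the edges $\{1,3\}$ and $\{2,4\}$.
- In round two, the first has no edges and the second has only $\{1,2\}$.
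- Round three is complete.

Just before the last aggregation, the two states are

$$(x,\ y,\ v_3,v_4,v_5)\qquad\text{and}\qquad(x\circ y,\ x\circ y,\ v_3,v_4,v_5),$$

with the same $v_3,v_4,v_5$. If $W$ was chosen small enough, the gradients lie in $\mathbb B$ and, by continuity, both states lie in $\Omega_5$. By (a), $M_5$ sends both to $z$. Subtracting the two instances of (4) gives

$$\psi_z(x\circ y)=\tfrac12\big(\psi_z(x)+\psi_z(y)\big)\qquad(x,y,z\in V).\tag{5}$$

*Step 3: the step is linear in the gradient.* For the rest of this proof, identify a point $x$ with its coordinate $-\psi_{z_0}(x)$. Shrink $V$ so that it is a ball about $z_0=0$ in these coordinates. By (5) with $z=z_0$, the operation $\circ$ is the midpoint on $V$.

By (5) again, each $\psi_z$ is affine on $V$. It is also injective and vanishes at $z$. Hence there are invertible matrices $\Lambda(z)$ such that

$$S(z,g)=z-\Lambda(z)g\qquad\text{whenever }z,\ S(z,g)\in V.$$

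We have $\Lambda(0)=I$, and $\Lambda$ is continuous because $S$ is.

*Step 4: $\Lambda$ is constant near $0$.* Start four devices at $0$ with gradients $(v,-v,a,-a)$. Take $v$ and $a$ small enough that all states below lie in $V^4\cap\Omega_4$. Use the two episodes

$$(\{1,3\},\ \text{complete})\qquad\text{and}\qquad(\{1,3\},\ \{3,4\},\ \text{complete}),$$

where a pair denotes the graph with that single edge.

By (a) and (4) for the first episode, the coordinates sum to zero after the second local step. Averaging devices 3 and 4 preserves this sum and gives a state $\mathbf y$ with $y_3=y_4$. By (a) and (4) for the second episode, the sum is still zero after the third local step. The moves of devices 3 and 4 in that step cancel, so

$$\Lambda(y_1)v=\Lambda(y_2)v.$$

Put $v=t\xi$, divide by $t$, and let $t\to0$. Then $y_1\to-a/2$ and $y_2\to0$. Hence $\Lambda(-a/2)\xi=\xi$ for every $\xi$ and every small $a$. After shrinking $V$ once more we have $\psi_z(x)=z-x$ in these coordinates, which is the assertion. ∎

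**Theorem 1.** A mechanism does not stall if and only if it is a mirror mechanism.

*Proof.* For a mirror mechanism with linear losses, $\sum_i\phi(w_i)$ changes by $-\sum_ig_i$ in every round. If this vector is non-zero, the trajectory is unbounded.

Conversely, suppose the mechanism does not stall.

*Step 1: construction of $\phi$.* Cover $\mathbb R^n$ by balls on which Lemma 2 holds. On the overlap of two balls, the corresponding functions $-\psi_{z_0}$ have the same increments, so they differ by a constant. Since $\mathbb R^n$ is simply connected, the monodromy theorem lets us add constants so that they agree on all overlaps. This gives a continuous $\phi:\mathbb R^n\to\mathbb R^n$, with $\phi(0)=0$, such that

$$\phi(z)-\phi(x)=\psi_z(x)\qquad\text{whenever $x,z$ lie in a common ball of the cover.}\tag{6}$$

For a unit vector $\xi$, call a continuous $y:[0,\ell]\to\mathbb R^n$ a *$\xi$-path* if $\phi(y(s))=\phi(y(0))-s\xi$. By (6) and compactness, $y(s+\delta)=S(y(s),\delta\xi)$ for all small $\delta$, uniformly in $s$. Thus

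$$y(\ell)=S^N_{\ell\xi/N}\,y(0)\qquad\text{for all large }N.\tag{7}$$

In particular, the endpoint is determined by $y(0)$ and $\ell\xi$.

*Step 2: $\phi(S_gz)=\phi(z)-g$ for all $g\in\mathbb B$.* Fix $z$ and a unit vector $\xi$. Let $r$ be the supremum of those $r'<\gamma$ for which the identity holds for all $g=s\xi$ with $|s|\le r'$. By (6), $r>0$. Suppose $r<\gamma$.

By continuity, $y(s)=S(z,s\xi)$ is a $\xi$-path on $[0,r]$. Extend it by $y(r+s)=S(y(r),s\xi)$. By (6) it remains a $\xi$-path for small $s\in[0,r]$. Put $a=(r+s)\xi$ and $x=S(z,-a/2)$. Since $|a|/2\le r$, the point $x$ is the endpoint of a $(-\xi)$-path from $z$.

Start three devices at $z$ with gradients $(a,-a/2,-a/2)/N$. Use $N-1$ empty graphs followed by the complete graph. For large $N$, (7) shows that the state before the last aggregation is $(y(r+s),x,x)$. Lemma 1(a) shows that $M_3$ sends this state to $z$.

At $s=0$ this state lies in $\Omega_3$, since it results from one step with the balanced gradients $(r\xi,-r\xi/2,-r\xi/2)$. As $\Omega_3$ is open, (4) applies for small $s$ and gives

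$$\psi_z(y(r+s))=-2\psi_z(x)=a.$$

So $S_az=y(r+s)$, and the identity holds beyond $r$. The same argument applies to $-\xi$, contradicting the definition of $r$.

*Step 3: $\phi$ is a monotone homeomorphism.* For $N>|\theta|/\gamma$, put $Q(\theta)=S^N_{-\theta/N}(0)$. For $\theta\neq0$, Step 2 shows that this is the endpoint of a $(-\theta/|\theta|)$-path of length $|\theta|$ from $0$. It is therefore independent of $N$. Hence $Q$ is continuous and $\phi(Q(\theta))=\theta$.

The image of $Q$ is open by invariance of domain. It is also closed, because it equals $\{x:Q(\phi(x))=x\}$. So $Q$ is onto and $Q=\phi^{-1}$, and $S$ has the form (1). Assumption 2 now reads $\langle g,Q(\theta)-Q(\theta-g)\rangle\ge0$ for $g\in\mathbb B$. Summing along segments shows that $Q$, and hence $\phi$, is monotone.

*Step 4: the aggregation function.* Given any $x_1,\dots,x_m$, put

$$z=Q\Big(\frac1m\sum_i\phi(x_i)\Big),\qquad g_i=\frac{\phi(z)-\phi(x_i)}N,$$

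with $N$ large enough that every $g_i\in\mathbb B$. These gradients are balanced, and $N$ isolated steps take device $i$ from $z$ to $x_i$. Lemma 1(a) gives $M_m(\mathbf x)=z$. Every measure with rational weights is uniform on a list with repetitions, so $\mathcal A$ has the form (1). ∎

We now determine which mirror mechanisms have no regret. Let

$$\omega(r)=\sup_{|\theta-\theta'|\le r}|Q(\theta)-Q(\theta')|.$$

The diagonal entries and edge weights of $P(t)$ are at least $1/m$. By [18, Corollary 1], there are $\vartheta>0$ and $\kappa\in(0,1)$, depending only on $m$ and $B$, such that $|[P(t)\cdots P(s)]_{ij}-1/m|\le\vartheta\kappa^{t-s}$. Put $\tau=m\vartheta/(1-\kappa)$.

**Theorem 2.** A mechanism has no regret if and only if it has the form (1), where $\phi=\nabla h$ for a convex function $h$ and $Q$ is uniformly continuous. (The last condition is the dual form of uniform convexity of $h$.) In that case

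$$\tfrac18\,\omega(\eta)\le c_{m,B}(\eta)\le\omega(\eta)+3\,\omega(\tau\eta).\tag{8}$$

*Proof.* *Necessity.* By Claim 1 and Theorem 1, the mechanism has the form (1). Give all devices the same losses, so that they act as one, and write $c=c_{m,B}(\eta)$.

Take a closed polygon with $k$ sides and length $\ell$. Subdivide it into points $\theta_0,\dots,\theta_N=\theta_0$ with gaps at most $\eta$ and $N\le\ell/\eta+k$. Start at $Q(\theta_0)$ and repeat the linear losses with gradients $(\theta_t-\theta_{t+1})/\eta$ periodically. With $u=0$ we get

$$\sum_{t<N}\langle\theta_t-\theta_{t+1},Q(\theta_t)\rangle\le\eta Nc\le(\ell+k\eta)\,c.$$

Letting $\eta\to0$ gives $\oint\langle Q,d\theta\rangle\ge0$. Reversing the polygon shows that the integral is zero. Thus $Q=\nabla H$ for some $H$, which is convex because $Q$ is monotone. Its conjugate $h$ satisfies $\nabla h=\phi$.

Next start at $Q(\theta+\eta\xi)$ and alternate the unit gradients $\xi$ and $-\xi$. The average regret is $\frac12\langle\xi,Q(\theta+\eta\xi)-Q(\theta)\rangle$, so this is at most $c$. Claim 2 gives $\omega(\eta)\le8c$. This is the lower bound in (8), and it shows that $Q$ is uniformly continuous.

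*Sufficiency.* The variables $\theta_i=\phi(w_i)$ satisfy

$$\theta_i(t+1)=\sum_jP(t)_{ij}\big(\theta_j(t)-\eta d_j(t)\big).$$

Let $\bar\theta$ and $\bar d$ denote averages over devices, and let $\bar w=Q(\bar\theta)$. Unrolling the recursion gives $|\theta_i-\bar\theta|\le\tau\eta$, so $|w_i-\bar w|\le\delta:=\omega(\tau\eta)$. Convexity and the Lipschitz bound give

$$f_t(w_i)-f_t(u)\le\frac1m\sum_j\langle d_j,w_j-u\rangle+2\delta\le\langle\bar d,\bar w-u\rangle+3\delta.$$

The function $H_u(\theta)=h^*(\theta)-\langle u,\theta\rangle+h(u)$ is non-negative and has gradient $Q(\theta)-u$. Since $\bar\theta(t+1)=\bar\theta(t)-\eta\bar d(t)$,

$$H_u(\bar\theta(t+1))\le H_u(\bar\theta(t))-\eta\langle\bar d,\bar w-u\rangle+\eta\,\omega(\eta).$$

Summing over $t$ bounds the average regret by $H_u(\phi(w_0))/(\eta T)+\omega(\eta)+3\delta$. Uniform continuity on $\mathbb R^n$ makes $\omega$ finite everywhere and $\omega(0^+)=0$, which completes the proof. ∎

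**Theorem 3.** Suppose $\mathcal A$ applies the same scalar aggregation function in every coordinate and commutes with multiplication by real numbers. If $(\mathcal A,S)$ does not stall, then $\mathcal A$ is the WPM with a real exponent $p>0$, and

$$S(w,g)=(w^p-\Gamma g)^{1/p}$$

for a constant invertible matrix $\Gamma$. If $p\ne1$, then $\Gamma$ is diagonal with positive entries, and the mechanism has no regret exactly when $p>1$.

*Proof.* Take $\phi$ from Theorem 1, with $\phi(0)=0$. Let $J$ be a continuous map with $J(0)=0$ and $J(x\circ y)=J(x)\circ J(y)$. Then $\theta\mapsto\phi(J(Q(\theta)))$ preserves midpoints and fixes zero, so it is linear.

Take $J$ to be the projection onto the first axis. Then $\phi(\mathbb Re_1)$ is a linear subspace homeomorphic to $\mathbb R$, and hence a line. Write $\phi(te_1)=\varphi(t)\phi(e_1)$.

Taking $J$ to be multiplication by $\lambda$ gives $\varphi(\lambda t)=\varphi(\lambda)\varphi(t)$. A multiplicative homeomorphism of $\mathbb R$ is a signed power $t^p$ with $p>0$. So the scalar rule, and with it $\mathcal A$, is the WPM.

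The map $\theta\mapsto\phi(\theta^{1/p})$ now preserves midpoints. Hence $\phi(w)=Kw^p$ for an invertible $K$, and we set $\Gamma=K^{-1}$.

Let $p\ne1$. On the positive orthant, the Jacobian of $\phi$ takes every value $KD$ with $D$ positive diagonal. Monotonicity gives $\langle v,KDv\rangle\ge0$ for all $v$. Letting $D\to e_je_j^\top$ gives $\langle v,Ke_j\rangle v_j\ge0$ for all $v$, so $Ke_j$ is a positive multiple of $e_j$. Thus $\phi$ is the gradient of a convex function. Its inverse is uniformly continuous exactly when $p>1$, and Theorem 2 applies. ∎

## V. Evaluations

The comparisons in this section are consequences of the theorems and involve no experiments.

### A. Comparison of Mechanisms

**Vertical Comparison.** For the WPM with $p\ge1$, homogeneity gives $\omega(r)=\omega(1)r^{1/p}$. By (8), its floor is $\Theta(\eta^{1/p})$ for fixed $m,n,B$, so the exponent in [1] is sharp. In general $\omega(1)\le\lceil1/\eta\rceil\,\omega(\eta)$. Every no-regret mechanism therefore has floor $\Omega(\eta)$, the order attained by linear averaging.

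**Horizontal Comparison.** In (1), varying a single input moves the aggregate over all of $\mathbb R^n$. Medians, trimmed means and coordinate-wise maxima lack this property. So does every rule that bounds the influence of one outlier. Such a rule stalls with every local step. Since $\gamma$ is arbitrary, it does so however small the learning rate is.

Theorem 1 sees a local optimizer only through its action on linear losses. It therefore also covers several local epochs, proximal steps, and Adam with private buffers. Under a constant gradient, bias-corrected Adam acts coordinate-wise by $S(w,g)=w-\alpha g/(|g|+\epsilon)$ from its first iteration. This violates the identity $S_gS_g=S_{2g}$ implied by (1). Local Adam thus stalls with every aggregation function.

**Scale-Free Mechanisms.** Suppose $\gamma=\infty$, $\mathcal A$ commutes with positive scalings, and $S(\lambda w,\lambda^qg)=\lambda S(w,g)$ for some $q>0$ and all $\lambda>0$. A stalled trajectory at rate $\eta$, multiplied by $\lambda\le1$, is a stalled trajectory at rate $\lambda^q\eta$ for the same losses and network. If such a mechanism is not of the form (1), the construction in Claim 1 gives one fixed problem whose worst-case error over initial models stays bounded away from zero as $\eta\to0$. This includes the WPM with $p\neq1$ and ordinary gradient steps, as asserted in [1].

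### B. Limits of the Results

**A server changes the answer.** Take $n=1$, linear averaging and $S(w,g)=w-k(w)g$, with $k$ continuous, positive and non-constant. This is not a mirror mechanism, yet it never stalls if every graph is complete.

**The stalling slope can be small.** Linear averaging with $S(w,g)=w-\tanh g$ stalls only when $\sum_i\tanh(\eta d_i)=0$. This forces $|\bar d|\le\eta^2/3$. Our theorems exclude a floor that is uniform in the location of the optimum. They do not in general exclude convergence on each fixed problem as the rate decreases.

**Other restrictions.** Methods that exchange extra state, such as gradient tracking, are outside the model. The necessity of $\phi=\nabla h$ in Theorem 2 uses time-varying losses, as allowed in [1]. For $n\ge2$, we do not know whether fixed losses alone force the monotone map $\phi$ to be a gradient.

## VI. Conclusion

We classified the continuous DML mechanisms that keep and exchange only models. Avoiding stalls on all time-varying networks forces a quasi-arithmetic mean and the matching mirror step. A vanishing regret floor forces a uniformly convex potential, and coordinate-wise scale invariance leaves only the weighted power mean. Within this model, the mirror map is the designer's only free choice.

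## VII. Appendix

### A. Proof of Claim 1 (Cost of Stalling)

Let $\bar d\ne0$ be the average gradient and $s=|\bar d|$. Let the periodic trajectory lie in the ball of radius $\rho$ about the origin. Against $u=-R\bar d/s$, every round has regret at least $s(R-\rho)$. Since $R$ is arbitrary, the floor is infinite.

Now add $\max\{0,-\langle\bar d,w\rangle-sR\}$ to every local loss. This term vanishes on the ball of radius $R$, so the trajectory is unchanged. The global loss becomes $\max\{\langle\bar d,w\rangle,-sR\}$, which is minimized at $u$. ∎

### B. Proof of Claim 2 (Modulus)

Let $D(x,y)=H(x)-H(y)-\langle Q(y),x-y\rangle\ge0$. For $|a|\le\eta$, convexity along the ray through $a$ gives

$$D(\theta+a,\theta)\le\langle a,Q(\theta+a)-Q(\theta)\rangle\le2c|a|.$$

If $|\theta'-\theta|\le\eta/2$ and $|b|=\eta/2$, then

$$\langle Q(\theta')-Q(\theta),b\rangle=D(\theta'+b,\theta)-D(\theta',\theta)-D(\theta'+b,\theta')\le2c\eta.$$

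Hence $|Q(\theta')-Q(\theta)|\le4c$. Applying this to the two halves of a segment of length at most $\eta$ proves the claim. ∎

### C. Additional Results: General Gossip Rules

Lazy and clipped gossip treat a device's own model specially, so a clique need not agree after one round. To cover such rules, replace $\mathcal A$ by continuous maps $A_{\mathcal G}:(\mathbb R^n)^m\to(\mathbb R^n)^m$, one for each graph, with two properties:

1. Every $A_{\mathcal G}$ fixes all consensus states.
2. On a disjoint union of cliques, $A_{\mathcal G}$ acts on each clique of size $k$ by a permutation-equivariant map that depends only on $k$. The iterates of this map converge locally uniformly to a consensus $(M_k,\dots,M_k)$.

In this setting a network may repeat $A_{\mathcal G_t}$ any finite number of times before the next local step, and a stalled trajectory may start from any state.

**Theorem 4.** Under Assumption 2, such a mechanism does not stall if and only if $S$ has the form (1) for a monotone homeomorphism $\phi$ and every $A_{\mathcal G}$ preserves $\sum_i\phi(w_i)$.

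*Proof.* Sufficiency is as in Theorem 1. For necessity, consider *ideal episodes*. Each round uses either one application of some $A_{\mathcal G}$, or the limit map of a union of cliques. The last round uses the limit map of the complete graph. We prove Lemma 1 for these episodes.

Replace each limit map by $k$ repetitions, and let $T_k(\mathbf x,\mathbf g)$ be the final state when the initial state is $\mathbf x$. Then $T_k\to T_\infty=(C,\dots,C)$ locally uniformly. Fix $z$, a balanced $\mathbf g$, and $\varepsilon$ as in Lemma 1. Put $x_1=z$ and define

$$E_{k,s}(e,x_2,\dots,x_m)=T_k\big(\mathbf x,(sg_i+e)_i\big)-\mathbf x$$

on the set where $|e|\le\varepsilon$ and all $|x_i-z|\le1$.

For finite $k$, every zero has $e=0$, since the mechanism does not stall. For large $k$, the components of $T_k$ differ by less than one, uniformly in $s$ and on this set. So no zero has $|x_i-z|=1$. The degree of $E_{k,s}$ is therefore independent of $s$.

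Subtracting the first component of $E_{\infty,0}$ from the others gives the map

$$(C-z,\ z-x_2,\ \dots,\ z-x_m).$$

Contract the argument $\mathbf x$ of $C$ to $(z,\dots,z)$. Throughout this homotopy, a zero requires $x_i=z$ for all $i$ and $S_e^Lz=z$, and hence $e=0$. Then apply the homotopy of Lemma 1 to reach $(-e,z-x_2,\dots,z-x_m)$. So $E_{\infty,0}$ has degree $\pm1$. By uniform convergence, so does $E_{k,0}$ for large $k$.

Consequently, for all large $k$, the map $T_k(\cdot,\mathbf g)$ has a fixed point with $x_1=z$ and all $|x_i-z|\le1$. Any limit of these points is a consensus state fixed by $T_\infty$. This proves (a).

For (b), take such a fixed point for two devices, one round and gradients $(g,-g)$. If $S_{g'}z=S_gz$, it is also a fixed point for $(g',-g)$. Hence $g'=g$.

After Lemma 1, the proofs of Lemma 2 and Theorem 1 use only (a), (b), Assumption 2 and unions of cliques. They show that $S$ has the form (1) and that $M_m(\mathbf x)=Q(\frac1m\sum_i\phi(x_i))$.

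Finally, given $\mathbf x$ and $\mathcal G$, take $z$, $\mathbf g$ and $N$ from Step 4 of Theorem 1. Use $N-1$ empty graphs, then one application of $A_{\mathcal G}$, then the limit map of the complete graph. Since $\mathbf g$ is balanced, (a) gives

$$\sum_i\phi\big((A_{\mathcal G}\mathbf x)_i\big)=m\phi(z)=\sum_i\phi(x_i).\qquad∎$$
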